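\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf A critical gain for almost global attitude control\\ via feedback integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback integrator extends a control system from its manifold to an ambient Euclidean space and makes the manifold exponentially attracting. We ask whether almost global stability survives this extension. Consider any smooth attitude feedback that is almost globally stabilizing on $SO(3)\times\R^3$ and dissipative at large angular velocities. We prove that the ambient closed loop is almost globally stable on $GL^+(3)\times\R^3$ once the attraction rate exceeds a finite number computed on the manifold. This number is built from a spectral gap and from the topological pressure of minus the divergence, both evaluated on the limit sets that miss the target. No Lyapunov function and no hyperbolicity are assumed. The bound is attained: for a suitable smooth law, every smaller gain leaves an open set of states tumbling forever. For almost globally stabilizing PD laws with analytic potentials, every gain works. The results follow from two general theorems on bounded trajectories of smooth systems in continuous time, one for exponentially attracting submanifolds and one for exponentially decaying perturbations.
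\end{abstract}

\section{Introduction}

Attitude controllers are often designed directly on the rotation group, which avoids the singularities and the unwinding that come with parametrizations. No continuous static feedback is globally stabilizing there~\cite{bhat}. The usual goal is therefore almost global stability, which geometric PD laws achieve~\cite{koditschek,bayadi}.

A computed attitude, however, drifts away from $SO(3)$. Feedback integrators~\cite{chang16} respond by extending the dynamics to an ambient space and adding a term that attracts the state to the manifold $\M$. Chang~\cite{chang18} used this extension to design controllers by linearization. Tejaswi, Sukumar and Banavar~\cite{source} sought a domain of attraction. Using the height functions of~\cite{arsie}, they located the limit sets of the ambient PD loop. They then inferred convergence from almost every point of a tube around $\M$ from the instability, within $\M$, of the undesired equilibria.

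This last step raises a general question. If almost every trajectory on $\M$ reaches the target, and $\M$ is exponentially attracting, does almost every ambient trajectory reach the target? The manifold has measure zero, so a set that is negligible inside $\M$ might still collect an open set of trajectories arriving from outside.

For asymptotic stability and its global version, such questions are answered by reduction theorems~\cite{seibert,elhawwary}. The almost global results known to us need more structure. They assume almost global input-to-state stability~\cite{angeli}, or a Lyapunov function together with isolated, exponentially unstable undesired equilibria~\cite{praly}. The closest is the cascade theorem of Welde, Kvalheim and Kumar~\cite{welde}, in which all chain recurrent points are hyperbolic equilibria. Their Remark~2 names the danger of funneling a non-negligible set towards an unstable equilibrium, and relaxes hyperbolicity to isolation and exponential instability.

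We show that the answer depends on the attraction rate $k$, and we give thresholds that need no assumption on the undesired limit sets. All systems are smooth, and the first two results concern bounded trajectories.
\begin{itemize}
\item For any embedding, a limit set that misses the target attracts only a null set if its tangential spectrum has a gap in $(-k,0)$ (Theorem~\ref{thm:gap}).
\item For a cascade, the same holds if $k$ exceeds the topological pressure of minus the divergence on the limit set (Theorem~\ref{thm:pressure}). The manifold need not be normally hyperbolic.
\item The attitude feedback integrator is a cascade. Hence every almost globally stabilizing law that is dissipative at large angular velocities works on all of $GL^+(3)\times\R^3$ above a finite gain (Theorem~\ref{thm:attitude}). For PD laws with analytic potentials any gain suffices, which confirms the conclusion of~\cite{source} on the largest possible domain (Corollary~\ref{cor:pd}).
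\item The bound on the gain is attained by a smooth attitude law (Theorem~\ref{thm:sharp}). In higher dimensions, the entropy term of the pressure cannot be reduced by any constant factor (Theorem~\ref{thm:entropy}).
\end{itemize}

The proof of Theorem~\ref{thm:gap} adapts the volume lemma of Bowen and Ruelle~\cite{bowen}. In the normally hyperbolic case, its conclusion can also be derived from absolute continuity of the stable foliation~\cite{pugh}. Theorem~\ref{thm:pressure} is the main new tool. Its proof compares densities instead of trajectories, by Cook's method from scattering theory~\cite{cook}, and bounds their gradients with Yomdin's lemma~\cite{yomdin}, in the spirit of Kozlovski's entropy formula~\cite{kozlovski}. The description of almost global attraction by the decay of densities appears in~\cite{rantzer,lorenzetti}.

Section~\ref{sec:ambient} recalls the ambient rigid body, Section~\ref{sec:main} proves the stability results, and Section~\ref{sec:examples} gives the examples. Three estimates are deferred to the appendix.

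\subsection*{Notation:}
\begin{itemize}
\item Smooth means $C^\infty$. The letters $c,C$ denote positive constants that may change from line to line.
\item $GL^+(3)$ is the set of real $3\times3$ matrices with positive determinant. The hat and vee maps identify $\R^3$ with the skew-symmetric matrices, and $A_k=(A-A^T)/2$.
\item An equilibrium is \emph{almost globally stable} if it is asymptotically stable and the complement of its basin has measure zero.
\item Determinants and divergences refer to the Riemannian volume. For a diffeomorphism $g$ and a density $\rho$, the transported density is $g_*\rho=(\rho/|\det Dg|)\circ g^{-1}$.
\end{itemize}

\section{The rigid body in the ambient space}\label{sec:ambient}

The feedback integrator form of the fully actuated rigid body~\cite{chang18,source} is
\begin{equation}\label{eq:body}
\dot R=R\hat\Omega-k_eR(R^TR-I),\qquad \dot\Omega=u(R,\Omega),
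\end{equation}
with gain $k_e>0$ and invariant manifold $\M=SO(3)\times\R^3$. The sign of $\det R$ is conserved, so no domain of attraction can exceed $GL^+(3)\times\R^3$.

\begin{definition}\label{def:admissible}
A smooth map $u:GL^+(3)\times\R^3\to\R^3$ is \emph{admissible} if
\begin{itemize}
\item a point $(R_0,0)$ is almost globally stable for the restriction of \eqref{eq:body} to $\M$, and
\item $\langle u,\Omega\rangle<0$ for all large $|\Omega|$, uniformly for $R$ in compact subsets of $GL^+(3)$.
\end{itemize}
\end{definition}

The law studied in~\cite{source},
\begin{equation}\label{eq:pd}
u=-k_p(R_0^TR)_k^\vee-k_d\Omega,\qquad k_p,k_d>0,
\end{equation}
is admissible~\cite{bayadi}.

\begin{lemma}\label{lem:cascade}
Put $S=RR^T$, $Q=S^{-1/2}R$ and $Y=I-S^{-1}$. In these coordinates on $GL^+(3)\times\R^3$, system \eqref{eq:body} reads
\begin{equation}\label{eq:cascade}
\dot Q=Q\hat\Omega,\qquad\dot\Omega=u,\qquad\dot Y=-2k_eY.
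\end{equation}
If $u$ is admissible, every forward orbit is precompact in $GL^+(3)\times\R^3$.
\end{lemma}

\begin{proof}
The map $R\mapsto(Q,Y)$ is a diffeomorphism onto $SO(3)\times\{Y=Y^T,\ Y<I\}$. From $\dot R=R\hat\Omega-k_e(S-I)R$ we get $\dot S=-2k_eS(S-I)$. Hence $\dot Y=S^{-1}\dot SS^{-1}=-2k_eY$.

The matrices $S(t)$ therefore commute, and $\frac{d}{dt}S^{1/2}=-k_e(S-I)S^{1/2}$. This gives $\dot Q=Q\hat\Omega$. Finally, $Y(t)$ stays on the segment from $Y(0)$ to $0$, and admissibility bounds $\Omega$.
\end{proof}

\section{Ambient stabilization above a critical gain}\label{sec:main}

\subsection{Preliminaries}

Let $f$ be a smooth vector field, with flow $\phi_t$, on a Riemannian manifold $\M$ of dimension $m$. Assume that $x_0$ is almost globally stable for $f$.

An \emph{exceptional set} is a nonempty compact, invariant, internally chain transitive set that does not meet the basin of $x_0$. The $\omega$-limit set of a precompact solution of an autonomous, or asymptotically autonomous, equation is internally chain transitive for the limiting flow~\cite{mischaikow}. Such a set equals $\{x_0\}$ if it meets the basin of $x_0$~\cite[Cor.~5.4]{benaim}. So each limit set considered below is either $\{x_0\}$ or exceptional.

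\begin{definition}
Let $\Lambda\subset\M$ be compact and invariant. Its \emph{pressure} is
\[
P(\Lambda)=\sup_\mu\Big(h_\mu(\phi_1)-\int\dv f\,d\mu\Big),
\]
where $\mu$ ranges over the invariant probability measures on $\Lambda$ and $h_\mu$ is the entropy.

A number $\alpha>0$ is a \emph{gap} for $\Lambda$ if there are $\gamma>0$ and a continuous invariant subbundle $E\subset T_\Lambda\M$, possibly zero or everything, such that for $t\ge0$
\begin{align*}
\|(D\phi_t|_E)^{-1}\|&\le Ce^{(\alpha-\gamma)t},\\
\|D\phi_t\text{ on }T_\Lambda\M/E\|&\le Ce^{-(\alpha+\gamma)t}.
\end{align*}
We write $G(\Lambda)$ for the infimum of the gaps.
\end{definition}

Gaps are a form of the spectral gaps of Sacker and Sell~\cite{sacker}. We record three simple facts.
\begin{itemize}
\item Taking $E=T_\Lambda\M$ gives $G(\Lambda)\le\max\{\lambda(\Lambda),0\}$, where
\[
\lambda(\Lambda)=\lim_{t\to\infty}\tfrac1t\log\max_\Lambda\|(D\phi_t)^{-1}\|
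\]
is the strongest contraction rate on $\Lambda$.
\item If $\Lambda$ is a single equilibrium, however degenerate, all but finitely many $\alpha>0$ are gaps. Thus $G(\Lambda)=0$.
\item $P(\Lambda)\le h_{\rm top}(\phi_1|_\Lambda)+\max_\Lambda(-\dv f)$. The value of $P(\Lambda)$ does not depend on the volume, since a change of volume changes $\dv f$ by a derivative along the flow.
\end{itemize}

\subsection{Two reduction theorems}

\begin{theorem}\label{thm:gap}
Let $\Phi_t$ be the flow of a smooth vector field on an open set $\mathfrak R\subset\R^n$. Let $\M\subset\mathfrak R$ be a closed embedded invariant submanifold on which $x_0$ is almost globally stable. Let $k>0$, and suppose that over each compact invariant subset of $\M$ the linearized flow on the normal bundle has norm $O(e^{-kt})$.

Then, for almost every $z\in\mathfrak R$ whose forward orbit is precompact and has $\omega(z)\subset\M$, either $\omega(z)=\{x_0\}$ or $G(\omega(z))\ge k$.
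\end{theorem}

\begin{proof}
Let $\Lambda$ be an exceptional set with a gap $\alpha<k$. For $T>0$ put $g=\Phi_T$, and let $B_q(z,r)$ be the closed ball of the metric
\[
d_q(z,z')=\max_{0\le i\le q}e^{\alpha iT}|g^iz-g^iz'|.
\]
Appendix~\ref{app:volume} proves the following for a suitable $T$. For each small $r>0$ there are a neighborhood $V$ of $\Lambda$ and a constant $C$ such that
\begin{equation}\label{eq:volume}
\vol B_q(z,2r)\le C\vol_\M\big(B_q(z,r)\cap\M\big)
\end{equation}
for all $q$ and all $z$ in the set $\mathcal S$ of points whose forward $g$-orbit stays in $V$. We take $2r<\dist(x_0,\Lambda)$, and $V$ within distance $r$ of $\Lambda$.

Choose a maximal subset $\{z_j\}$ of $\mathcal S$ whose mutual $d_q$-distances exceed $2r$. The balls $B_q(z_j,2r)$ cover $\mathcal S$, and the balls $B_q(z_j,r)$ are disjoint. Summing \eqref{eq:volume} gives
\[
\vol\mathcal S\le C\vol_\M\{x\in\M:\dist(g^ix,\Lambda)\le2r,\ 0\le i\le q\}.
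\]
The sets on the right have finite measure, and they decrease to a set that misses the basin of $x_0$. Hence $\vol\mathcal S=0$. The flow preserves null sets, so the points whose orbits eventually stay in $V$ also form a null set.

We may shrink $V$ to a finite union of members of a fixed countable base. Then only countably many sets $V$ occur as $\Lambda$ varies. An orbit with limit set $\Lambda$ eventually stays in the corresponding $V$, and the theorem follows.
\end{proof}

In a cascade, each trajectory of the driving system produces a time-dependent perturbation
\begin{equation}\label{eq:perturbed}
\dot x=f(x)+p(t,x),\qquad x\in\M.
\end{equation}
We say that a smooth $p$ \emph{decays at rate} $k$ if $p$ and each of its $x$-derivatives are $O(e^{-kt})$, locally uniformly in $x$. Let $\psi_{s,t}$ be the solution map of \eqref{eq:perturbed} from time $s$ to time $t$.

\begin{theorem}\label{thm:pressure}
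Let $x_0$ be almost globally stable for the smooth field $f$, and let $p$ decay at rate $k>0$. For almost every initial state whose solution of \eqref{eq:perturbed} is precompact, the limit set $\omega$ of that solution satisfies either $\omega=\{x_0\}$ or $P(\omega)\ge k$.
\end{theorem}

\begin{proof}
Let $\Lambda$ be an exceptional set with $P:=P(\Lambda)<k$, and put $\gamma=(k-P)/4$. Given $T$, $t_0$ and a neighborhood $U$ of $\Lambda$, write
\begin{gather*}
g_{i,n}=\psi_{t_0+iT,\,t_0+nT},\qquad g_i=g_{i,i+1},\\
\mathcal S_{i,n}=\{z:\ g_{i,j}z\in U\text{ for }i\le j<n\}.
\end{gather*}
Appendix~\ref{app:inverse} provides $T$ and an arbitrarily small precompact open $U$, both independent of $p$, such that for all large $t_0$ and all $0\le i<n$
\begin{gather}
1/\det Dg_{i,n}\le e^{(P+2\gamma)(n-i)T}\quad\text{on }\mathcal S_{i,n},\label{eq:det}\\
\int_{\mathcal S_{i,n}}\|(Dg_{i,n})^{-1}\|\,d\vol\le Ce^{(P+3\gamma)(n-i)T}.\label{eq:inverse}
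\end{gather}
We take $x_0\notin\overline U$. Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on a neighborhood $V$ of $\Lambda$. For $0\le\rho_0\in C_c^\infty(\M)$ define
\[
\rho_{n+1}=(g_n)_*(\chi\rho_n).
\]
We shall show that $\|\rho_n\|_1\to0$.

\emph{Step 1: the gradient of $\rho_n$.} With $z_j=g_{0,j}z_0$ and $a_j=\chi/\det Dg_j$, we have
\[
\rho_n(z_n)=\rho_0(z_0)\prod_{j<n}a_j(z_j).
\]
By \eqref{eq:det}, $\|\rho_i\|_\infty\le Ce^{(P+2\gamma)iT}$. Differentiate the product with respect to $z_n$. The term in which $a_i$ is differentiated is
\[
\rho_i(z_i)\prod_{i<j<n}a_j(z_j)\ \cdot\ da_i(z_i)\circ Dg_{i,n}(z_i)^{-1}.
\]
Now $|da_i|\le C/\det Dg_i$ uniformly in $i$. So this term vanishes unless $z_i\in\mathcal S_{i,n}$, and its norm is at most
\[
C\|\rho_i\|_\infty\,\|Dg_{i,n}(z_i)^{-1}\|\big/\det Dg_{i,n}(z_i).
\]
Changing variables from $z_n$ to $z_i$ and using \eqref{eq:inverse}, its integral is at most $Ce^{(P+3\gamma)nT}$. The term containing $d\rho_0$ obeys the same bound. Thus, for $n\ge1$,
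\begin{equation}\label{eq:gradient}
\|d\rho_n\|_1\le Cn\,e^{(k-\gamma)nT}.
\end{equation}

\emph{Step 2: the effect of the perturbation.} Let $\eta\in C_c^\infty(U)$, $s=t_0+nT$ and $\eta_t=(\psi_{s,s+t})_*\eta$. The continuity equation gives
\[
\tfrac{d}{dt}(\phi_{T-t})_*\eta_t=-(\phi_{T-t})_*\dv\big(p(s+t,\cdot)\,\eta_t\big).
\]
Transport preserves the $L^1$ norm, and the maps $\psi_{s,s+t}$, $0\le t\le T$, and their inverses have uniformly bounded $C^2$ norms on the sets involved. Integrating over $[0,T]$, we obtain
\[
\|(g_n)_*\eta-(\phi_T)_*\eta\|_1\le Ce^{-knT}(\|\eta\|_1+\|d\eta\|_1).
\]
Put $\mathcal L\rho=(\phi_T)_*(\chi\rho)$ and take $\eta=\chi\rho_n$. By \eqref{eq:gradient} and $\|\rho_n\|_1\le\|\rho_0\|_1$,
\begin{equation}\label{eq:summable}
\sum_n\|\rho_{n+1}-\mathcal L\rho_n\|_1<\infty.
\end{equation}

\emph{Step 3: loss of mass.} The operator $\mathcal L$ does not increase the $L^1$ norm. Almost every orbit of $f$ converges to $x_0\notin\overline U$, so dominated convergence gives
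\[
\|\mathcal L^n\rho\|_1=\int|\rho|\prod_{j<n}\chi\circ\phi_{jT}\ \longrightarrow\ 0
\]
for each $\rho\in L^1$. For $n>q$,
\[
\|\rho_n\|_1\le\|\mathcal L^{n-q}\rho_q\|_1+\sum_{i\ge q}\|\rho_{i+1}-\mathcal L\rho_i\|_1.
\]
Letting $n\to\infty$ and then $q\to\infty$ proves that $\|\rho_n\|_1\to0$.

On the other hand, $\|\rho_n\|_1$ is at least the integral of $\rho_0$ over the states at time $t_0$ whose solutions never leave $V$. These states therefore form a null set, for every large $t_0$. The maps $\psi_{0,t_0}$ preserve null sets, so almost no solution eventually stays in $V$. As in the proof of Theorem~\ref{thm:gap}, countably many sets $V$ suffice for all $\Lambda$. They can be chosen independently of $p$.
\end{proof}

\begin{remark}
Steps 1 and 2 do not use $x_0$. Let $f$ be any smooth field on a compact $\M$, and let $p$ decay at a rate $k>\max\{P(\M),0\}$. With $\Lambda=\M$ and $\chi=1$, \eqref{eq:summable} shows that $(\phi_{-nT})_*\rho_n$ is Cauchy in $L^1$, and Step 2 covers the intermediate times. Since smooth densities are dense, every $\rho\in L^1$ has a $\rho_\infty\in L^1$ with
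\[
\|(\psi_{0,t})_*\rho-(\phi_t)_*\rho_\infty\|_1\to0.
\]
This is an asymptotic phase for ensembles. For a volume-preserving flow, the required rate is the topological entropy.
\end{remark}

\subsection{Rigid body stabilization}

For an admissible law $u$, define
\begin{equation}\label{eq:kappa}
\kappa(u)=\sup_\Lambda\ \min\{G(\Lambda),P(\Lambda)\},
\end{equation}
where $\Lambda$ ranges over the exceptional sets of the closed loop on $\M=SO(3)\times\R^3$. This number depends only on $u|_\M$. For the standard volume on $\M$, the divergence in $P$ is $\operatorname{tr}(\partial u/\partial\Omega)$.

\begin{theorem}\label{thm:attitude}
Let $u$ be admissible. Then $\kappa(u)<\infty$. For every gain $k_e>0$ with
\[
2k_e>\kappa(u),
\]
the equilibrium $(R_0,0)$ of \eqref{eq:body} is almost globally stable on $GL^+(3)\times\R^3$.
\end{theorem}

\begin{proof}
By admissibility, all compact invariant subsets of $\M$ lie in one compact set $\{|\Omega|\le b\}$. A bound for the derivative of the vector field on this set bounds every $\lambda(\Lambda)$, and hence $\kappa(u)$.

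Put $k=2k_e$. Local asymptotic stability passes to the cascade \eqref{eq:cascade} by the reduction theorem~\cite{seibert,elhawwary}. By Lemma~\ref{lem:cascade}, all orbits are precompact and converge to $\M$, and the normal linearized flow is $e^{-kt}I$. Theorem~\ref{thm:gap} shows that almost no orbit has an exceptional limit set with $G<k$.

For fixed $Y(0)$, the pair $(Q,\Omega)$ solves an equation \eqref{eq:perturbed} in which $p$ decays at rate $k$. Consider the initial states for which $(Q,\Omega)$ eventually stays in one of the countably many sets $V$ from the proof of Theorem~\ref{thm:pressure}. They form a Borel set whose sections at fixed $Y(0)$ are null. By Fubini's theorem, almost no orbit has an exceptional limit set with $P<k$.

Since $k>\kappa(u)$, every exceptional set is of one of these two kinds.
\end{proof}

For a function $\mathcal U$ on $SO(3)$, define $\nabla\mathcal U(Q)\in\R^3$ by $d\mathcal U(Q\hat\Omega)=\langle\nabla\mathcal U,\Omega\rangle$.

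\begin{corollary}\label{cor:pd}
Let $u$ be admissible, with $u=-\nabla\mathcal U(Q)-k_d\Omega$ on $\M$ and $k_d>0$. Then $(R_0,0)$ is almost globally stable on $GL^+(3)\times\R^3$ in each of the following cases:
\begin{itemize}
\item[(a)] $\mathcal U$ is smooth and $2k_e>3k_d$;
\item[(b)] $\mathcal U$ is real analytic and $k_e>0$.
\end{itemize}
The critical points of $\mathcal U$ may be degenerate and need not be isolated.
\end{corollary}

\begin{proof}
(a) The energy $\mathcal U+\frac12|\Omega|^2$ has derivative $-k_d|\Omega|^2$ on $\M$. So all invariant measures live on equilibria and have zero entropy. The divergence is $-3k_d$, and therefore $\kappa(u)\le3k_d$.

(b) Every ambient trajectory converges to a single equilibrium, by Appendix~\ref{app:analytic}. Thus $G(\omega(z))=0$ for every $z$, and Theorem~\ref{thm:gap} applies. Local stability follows as before.
\end{proof}

Part (b) covers \eqref{eq:pd}, with $\mathcal U=\frac{k_p}{2}\operatorname{tr}(I-R_0^TQ)$. For that law, the tube in~\cite{source} can be replaced by all of $GL^+(3)\times\R^3$, for every $k_e>0$.

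\section{Examples}\label{sec:examples}

We now show that a condition on the gain is needed and that the thresholds above are sharp. Both examples use a plug of the kind introduced by Wilson~\cite{wilson}.

\subsection{A plug}

\begin{lemma}\label{lem:plug}
Let $X_0,X_1$ be smooth compactly supported fields on $\R^q$. Let $N\subset\R^q$ be compact, and suppose that almost no orbit of $X_0$ converges to $N$. There are smooth fields $f_0,f_1$ on $\R^{q+1}$, with $f_0(v)=-v$ and $f_1=0$ outside a compact subset of $\{|v|>7\}$, and coordinates $(\xi,z)\in\R^q\times\R$ on a half-space, with the following properties.
\begin{itemize}
\item[(i)] The origin is almost globally stable for $f_0$.
\item[(ii)] Every ergodic measure of $f_0$, other than the point mass at the origin, lies on a set $N\times\{z\}$ with $|z|\le1$.
\item[(iii)] For $\xi\in N$ and $|z|\le1$ we have $|v|>7$, and $f_0+yf_1=(X_0+yX_1,0)$. There the linearization of $f_0$ is the direct sum of $DX_0$ and $0$.
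\end{itemize}
\end{lemma}

\begin{proof}
On $\{v_{q+1}>0\}$ put $\xi=(v_1,\dots,v_q)/v_{q+1}$ and $z=4-\log v_{q+1}$. In these coordinates the field $-v$ is $\partial_z$. Choose smooth functions $\beta,\vartheta$ with values in $[0,1]$, compactly supported in $(-2,2)$ and in $\R^q$ respectively, such that $\beta^{-1}(1)=[-1,1]$ and $\vartheta^{-1}(1)=N$. Define $f_0+yf_1$ by
\[
\dot\xi=\beta(z)(X_0+yX_1)(\xi),\qquad\dot z=1-\beta(z)\vartheta(\xi).
\]
This differs from $-v$ only on a compact set where $v_{q+1}\ge e^2>7$, and (iii) holds.

Let $y=0$. Then $z$ is nondecreasing, and an orbit on which it exceeds $2$ converges to the origin. On any other orbit in the half-space, $1-\beta\vartheta$ is integrable and uniformly continuous, so $\beta\vartheta\to1$. Such an orbit converges to $N\times\{z\}$ for some $|z|\le1$. Its $\xi$-component traces a whole forward orbit of $X_0$, which must converge to $N$. This proves (i) and (ii).
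\end{proof}

We build $X_0$ from two kinds of pieces. A \emph{square} is $\{|a|,|b|\le1\}$ with the linear saddle $\dot a=\lambda_ua$, $\dot b=-\lambda_sb$. An orbit entering at $(a,1)$ with $a>0$ leaves at $(1,a^{\lambda_s/\lambda_u})$, after a time $-\lambda_u^{-1}\log a$. If $a<0$, it leaves through the side $a=-1$. A \emph{strip} is $\{0\le s\le1,\ |d|<1/2\}$ with $\dot s=1$, $\dot d=0$.

Take two squares and two strips, indexed modulo $2$. Glue the start of strip $j$ to the side $a=1$ of square $j$, and its end to the side $b=1$ of square $j+1$. Flow-box coordinates make the interior of the result a smooth surface $\mathcal A$ with a smooth field. It contains a heteroclinic cycle $\Gamma$ that joins the two saddles along $d=0$.

\subsection{An attitude law with a positive critical gain}

\begin{theorem}\label{thm:sharp}
Let $\lambda_s>\lambda_u>0$. There is an admissible law $u$, independent of $k_e$, with $\kappa(u)=\lambda_s-\lambda_u$ and the following properties.
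\begin{itemize}
\item[(a)] Every exceptional set has $P(\Lambda)=\lambda_s-\lambda_u$ and $\lambda(\Lambda)\le\lambda_s$.
\item[(b)] If $2k_e>\lambda_s-\lambda_u$, then $(R_0,0)$ is almost globally stable on $GL^+(3)\times\R^3$.
\item[(c)] If $0<2k_e<\lambda_s-\lambda_u$, there is a nonempty open set of initial states, accumulating on $\M$, from which $|\Omega(t)|$ stays bounded away from zero.
\end{itemize}
\end{theorem}

\begin{proof}
By rescaling time and $\Omega$, we may assume $\lambda_s-\lambda_u=3$. Put $k=2k_e$, $\nu=\lambda_s/\lambda_u$ and $\sigma=k/\lambda_u$.

\emph{Construction.} Give both squares the rates $\lambda_s,\lambda_u$. Glue each strip by $d=-b$ at its start and by $a=d$ at its end. Each strip then carries a half twist. The two twists make $\mathcal A$ an annulus, which we embed in $\R^2$.

Let $N\subset\mathcal A$ be a compact neighborhood of $\Gamma$. On both strips put $X_1=\eta(s)\partial_d$, where $\eta\ge0$ is a nonzero bump function supported in $(0,1)$. Cut off both fields outside a neighborhood of $N$.

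An orbit of $X_0$ that enters a square with $a>0$, and stays in $\mathcal A$, enters the next square with $a<0$ and then leaves. So the only orbits converging to $N$ lie on the stable manifolds of the saddles, and Lemma~\ref{lem:plug} applies with $q=2$. Define
\[
u=f_0(\Omega)+Y_{11}f_1(\Omega)-\chi(\Omega)(R_0^TQ)_k^\vee.
\]
Here $Q,Y$ are as in Lemma~\ref{lem:cascade}, and $\chi$ is smooth with $0\le\chi\le1$, $\chi=1$ for $|\Omega|\le2$ and $\chi=0$ for $|\Omega|\ge4$.

\emph{The loop on $\M$.} Where $|\Omega|\ge4$, the velocity follows $f_0$. So almost every orbit reaches $|\Omega|\le4$. Since $|(R_0^TQ)_k^\vee|\le1$, it then enters the forward invariant set $|\Omega|\le2$. There $u$ is the law \eqref{eq:pd} with $k_p=k_d=1$. Hence $u$ is admissible.

An ergodic measure on an exceptional set is of one of two types.
\begin{itemize}
\item It is a point mass at a half-turn equilibrium of the PD loop. The divergence is $-3$, and the eigenvalues are $0$, $-1$ and $(-1\pm\sqrt5)/2$.
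\item It lies on $SO(3)\times\{\Omega_*\}$, where $\Omega_*$ corresponds to one of the saddles. The flow there is isometric, the divergence averages to $\lambda_u-\lambda_s=-3$, and the Lyapunov exponents are $0$, $\lambda_u$ and $-\lambda_s$.
\end{itemize}
All these measures have zero entropy, so $P(\Lambda)=3$. The uniform rate $\lambda(\Lambda)$ is the supremum of the contraction rates of the ergodic measures~\cite{schreiber}, so $\lambda(\Lambda)\le\lambda_s$. This proves (a), and Theorem~\ref{thm:attitude} gives (b).

\emph{The trap.} The variable $y=Y_{11}$ obeys $\dot y=-ky$. Suppose that $|z|<1$ and that $\xi$ enters a square at $(a,1)$, with $a$ and $y$ small and positive. It leaves with $b=a^\nu$, and $y$ has become $ya^\sigma$. After the strip, it enters the next square with
\[
a'=c_0\,ya^\sigma-a^\nu,\qquad y'=e^{-k}ya^\sigma,
\]
where $c_0=\int_0^1\eta(s)e^{-ks}ds>0$. Consider the wedge
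\[
0<a<c_0e^ky,\qquad y<y_*.
\]
For points in it, $y'<y$ and $a'<c_0e^ky'$. Moreover, $a'>0$ is equivalent to $a^{\nu-\sigma}<c_0y$. If $k<\lambda_s-\lambda_u$, then $\nu-\sigma>1$, so this inequality holds throughout the wedge when $y_*$ is small.

The wedge is thus mapped into itself. For small $y_*$ its orbits stay in $N$, so $z$ is constant and $|\Omega|>7$ forever. Flowing the wedge for a short time gives an open set of pairs $(\xi,y)$. The attitude $Q$, the coordinate $z\in(-1,1)$ and the other entries of $Y$ are free. This proves (c). Finally, (a) gives $\kappa(u)\le3$, while (c) and Theorem~\ref{thm:attitude} give $\kappa(u)\ge3$.
\end{proof}

The return map above is of the type that occurs at orbit flips~\cite{homburg}. On $\M$, each passage puts the orbit on the side of the cycle from which it escapes. A slowly decaying distance from $\M$ puts it back on the other side every time.

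Letting $\lambda_u\to0$ shows that the spectral criterion is sharp as well. For no constant $c<1$ can the sufficient condition $k>\sup\lambda(\Lambda)$, or $k>\sup G(\Lambda)$, be replaced by $c$ times its right-hand side.

\subsection{The role of entropy}

The previous example has zero entropy. The next one has almost zero divergence.

\begin{theorem}\label{thm:entropy}
Let $0<k<1$ and $\delta>0$. There are smooth fields $f_0,f_1$ on some Euclidean space such that:
\begin{itemize}
\item the origin is almost globally stable for $f_0$;
\item every invariant probability measure on an exceptional set has $h_\mu\le1$ and $|\int\dv f_0\,d\mu|\le\delta$;
\item all forward solutions of $\dot v=f_0(v)+yf_1(v)$, $\dot y=-ky$ are bounded, and a nonempty open set of them does not converge to the origin.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The base.} We use an attracting cycle with geometrically growing passage times, as in Bowen's example~\cite{takens}. Put $\nu=(1+k)/(1-k)$, and choose $\varepsilon>0$ with $(\nu-1)\varepsilon\le\delta$. Square 1 has $\lambda_u=\lambda_s=\varepsilon$. Square 2 has $\lambda_u=\varepsilon$ and $\lambda_s=\nu\varepsilon$.

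Glue both strips by $d=b$ at the start. At the end, glue strip 1 by $a=d$ and strip 2 by $a=e^{-2k\varepsilon/(1-k)}d$. An orbit entering square 1 with small $a>0$ spends the same time $\tau=-\varepsilon^{-1}\log a$ in each square. After one circuit,
\[
\tau'=\nu\tau+\frac{2k}{1-k},\qquad y'=ye^{-2k(\tau+1)}.
\]
Since $(1-k)(\nu-1)=2k$, the quantity $ye^{(1-k)\tau}$ is conserved.

\emph{The fiber.} Let $\Sigma$ be the unit tangent bundle of a closed hyperbolic surface. Its geodesic flow $\mathsf g_t$ preserves volume and has topological entropy $1$. The stable horocycle flow $\mathsf h_s$ satisfies $\mathsf g_{-t}\mathsf h_s\mathsf g_t=\mathsf h_{se^t}$.

Choose $w_*$ with $\mathsf h_1w_*\ne w_*$. Choose a diffeomorphism $\Psi$, isotopic to the identity, such that $\Psi\mathsf h_1$ fixes $w_*$ and is a contraction near it. Then $\Psi w_*\ne w_*$. So a small closed ball $D$ around $w_*$ satisfies
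\[
\Psi(D)\cap D=\emptyset,\qquad\Psi\mathsf h_s(D)\subset\operatorname{int}D\ \text{ for $s$ near }1.
\]

Define $X_0$ on $\mathcal A\times\Sigma$ as follows. The fiber moves along the geodesic flow with speed $1$ over square 1 and speed $-1$ over square 2. Over each end third of a strip, the speed is a smooth function of $s$ with integral zero, which joins the speed of the adjacent square to $0$. Over the middle third of strip 1 the fiber rests. Over the middle third of strip 2 it follows an isotopy from the identity to $\Psi$, and then rests on an open interval $J$ of values of $s$.

Let $X_1$ be the horocycle field times a nonzero bump function $\eta(s)\ge0$, supported over the middle third of strip 1. Under $X_0+yX_1$, one circuit acts on the fiber by
\[
\Psi\,\mathsf g_{-\tau}\,\mathsf h_{c_0ye^{-k\tau}}\,\mathsf g_\tau=\Psi\,\mathsf h_\ell,\qquad\ell=c_0ye^{(1-k)\tau},
\]
where $c_0=\int_0^1\eta(s)e^{-ks}ds$. The number $\ell$ is the same on every circuit.

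\emph{The trap.} Let $N_0\subset\mathcal A$ be a compact neighborhood of $\Gamma$. Obtain $N$ from $N_0\times\Sigma$ by deleting the points over $J$ whose fiber coordinate is not in $D$. Suppose that an orbit of $X_0$ converges to $N$ and makes infinitely many circuits. Its fiber coordinates $w_n$ over $J$ would satisfy $w_{n+1}=\Psi w_n$ and $\dist(w_n,D)\to0$, which is impossible. So only a null set of orbits, lying over the stable manifolds of the saddles, converges to $N$.

In contrast, the perturbed orbits with $\tau$ large, $\ell$ near $1$ and $w\in\operatorname{int}D$ stay in $N$. They fill an open set. The invariant measures of $X_0$ in $N$ lie over the saddles. They have entropy at most $1$ and mean divergence between $-(\nu-1)\varepsilon$ and $0$.

Finally, $\mathcal A\times\Sigma$ is parallelizable, so its product with some $\R^j$ is diffeomorphic to an open subset of a Euclidean space. Keep the new coordinates constant, multiply $N$ by a closed ball, and cut off the fields away from this set. Lemma~\ref{lem:plug} now gives $f_0$ and $f_1$. Solutions are bounded because $\dot v=-v$ outside a compact set.
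\end{proof}

Since $k$ can be close to $1$ and $\delta$ close to $0$, Theorem~\ref{thm:pressure} becomes false if $h_\mu$ in the pressure is multiplied by any constant less than $1$.

\section{Conclusions}

Exponential attraction to the manifold does not by itself carry almost global stability to the ambient space. For every admissible attitude law, it does so once $2k_e$ exceeds the intrinsic number $\kappa(u)$, and there are laws for which no smaller threshold works. For admissible PD laws with analytic potentials, no restriction on the gain is needed.

For an individual law, $\kappa(u)$ is only an upper bound on the rate required, and we have not decided the case of equality. The pressure criterion is proved for cascades only, whereas the spectral criterion covers every smooth embedding. We have not treated the effect of a fixed integration step.

\section{Appendix}

\subsection{Proof of the volume comparison \eqref{eq:volume}}\label{app:volume}

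\emph{Charts.} The set $\Lambda$ is connected, so $E$ has a constant rank $l$. On $\R^n/E$ the linearized flow is block triangular. Its diagonal blocks act on $T_\Lambda\M/E$ and on the normal bundle, and both decay at a rate greater than $\alpha$. Hence so does the whole quotient flow.

Choose $T$ large and put $\theta=e^{-\alpha T}$. In orthonormal frames of $E\oplus E^\perp$, the matrix $\theta^{-1}Dg$ on $\Lambda$ is block upper triangular. Its first diagonal block has inverse of norm at most $1/4$, and its second has norm at most $1/4$. Multiplying the frames of $E^\perp$ by a small constant makes the off-diagonal block as small as we wish.

For $z$ near $\Lambda$, let $I_z:\R^l\times\R^{n-l}\to\R^n$ be such a frame at a nearest point of $\Lambda$. We use the norm $\max\{|\xi|,|\zeta|\}$ for $w=(\xi,\zeta)$, and write $\mathcal Q_\epsilon=\{|w|\le\epsilon\}$. Let $b\ge1$ bound all $\|I_z\|$ and $\|I_z^{-1}\|$. Along an orbit $z_i=g^iz$ in $V$, set
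\[
H_i(w)=\theta^{-i-1}I_{z_{i+1}}^{-1}\big(g(z_i+\theta^iI_{z_i}w)-z_{i+1}\big).
\]
Then $H_i(0)=0$. If $\epsilon_0$ and $V$ are small, continuity of $E$ gives, on $\mathcal Q_{\epsilon_0}$,
\begin{gather*}
DH_i=\begin{pmatrix}A&K\\K'&B\end{pmatrix},\qquad\|A^{-1}\|,\|B\|\le\tfrac13,\\
\|K\|,\ \|K'\|,\ \|A(w)-A(0)\|\le\tfrac1{10}.
\end{gather*}
The derivatives $DH_i$ are uniformly bounded, and the rescaling gives
\begin{equation}\label{eq:nonlin}
\|DH_i(w)-DH_i(0)\|\le C\theta^i.
\end{equation}

\emph{Graphs.} Fix $\epsilon\le\epsilon_0$. A \emph{flat graph} is the graph of a $C^1$ map from $\{|\xi|\le\epsilon\}$ to $\{|\zeta|\le\epsilon\}$ whose slope $L$ has norm at most $1$.

On a flat graph, the first component of $H_i$ is $A(0)\xi$ plus a term of size at most $\epsilon/5$ and Lipschitz constant at most $1/5$. By the contraction principle, it takes each value $|\xi'|\le\epsilon$ exactly once. The second component has size less than $\epsilon$, and the new slope is
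\[
L'=(K'+BL)(A+KL)^{-1},\qquad\|L'\|\le1.
\]
So the image of a flat graph meets $\mathcal Q_\epsilon$ in a flat graph. For two slopes at the same point,
\[
L_1'-L_2'=(B-L_2'K)(L_1-L_2)(A+KL_1)^{-1},
\]
so $\|L_1'-L_2'\|\le\frac12\|L_1-L_2\|$.

Let $L_i^*$ be the slopes obtained at $w=0$ from $L_0^*=0$. Let $L_i$ be the slopes along an orbit that starts on a flat graph and stays in $\mathcal Q_\epsilon$. By \eqref{eq:nonlin},
\[
\|L_{i+1}-L_{i+1}^*\|\le\tfrac12\|L_i-L_i^*\|+C\theta^i,
\]
so these differences have a uniformly bounded sum. The Jacobian of $\xi_0\mapsto\xi_q$ is $\prod_{i<q}|\det(A+KL_i)|$. It is therefore within a uniform factor of the same product $J_q(z)$ evaluated at $w=0$ and $L_i^*$.

Consequently, on any flat graph, the set of $\xi$ whose first $q$ iterates stay in $\mathcal Q_\epsilon$ has measure between $c\epsilon^l/J_q(z)$ and $C\epsilon^l/J_q(z)$.

\emph{Upper bound.} Let $2br\le\epsilon_0$. Points of $B_q(z,2r)$ stay in $\mathcal Q_{2br}$ for $q$ steps. Foliating this box by constant graphs gives $\vol B_q(z,2r)\le C/J_q(z)$.

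\emph{Lower bound.} Let $\epsilon=r/b$. Points that stay in $\mathcal Q_\epsilon$ for $q$ steps belong to $B_q(z,r)$. In the frame $I_z$, the tangent space of $\M$ at the nearest point of $\Lambda$ is $\R^l\times Z$ for a subspace $Z$ of dimension $m-l$.

Take $r$ small, and then $V$ so small that $\dist(z,\Lambda)$ is much less than $\epsilon$. Then $\M$ contains a graph over $\{|\xi|\le\epsilon\}\times\{\zeta\in Z:|\zeta|\le\epsilon/2\}$, with values in $Z^\perp$, size at most $\epsilon/2$ and slope at most $1$. Fixing $\zeta\in Z$ gives a flat graph. By Fubini's theorem,
\[
\vol_\M(B_q(z,r)\cap\M)\ge c/J_q(z).
\]
The constants depend on $r$, but not on $q$ or $z$. This proves \eqref{eq:volume}.\hfill$\square$

\subsection{Proof of the estimates \eqref{eq:det} and \eqref{eq:inverse}}\label{app:inverse}

We use two published results.
\begin{itemize}
\item \emph{Variational principle} (see~\cite{bowen}). For all $\epsilon,\gamma>0$ and all large $T$, there is a finite set $\mathcal E\subset\Lambda$ such that every orbit in $\Lambda$ stays within $\epsilon/4$ of the orbit of some $e\in\mathcal E$ during $[0,T]$, and
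\begin{equation}\label{eq:span}
\sum_{e\in\mathcal E}1/\det D\phi_T(e)\le e^{(P+\gamma)T}.
\end{equation}
\item \emph{Yomdin's lemma} (\cite[Thm.~2.1]{yomdin}; see also~\cite{gromov}). Let $B_1\subset B_2\subset\R^m$ be the balls of radii $1$ and $2$ about the origin. Call $\sigma:[0,1]^l\to B_2$ an \emph{$r$-cell} if its derivatives of orders $1,\dots,r$ are bounded by $1$. Let $H:B_2\to\R^m$ have derivatives of these orders bounded by $L\ge2$. For every $r$-cell $\sigma$, the set $(H\sigma)^{-1}(B_1)$ is covered by the images of at most $C_rL^{3l/r}$ maps $\tau:[0,1]^l\to[0,1]^l$ for which $H\sigma\tau$ is an $r$-cell. The constant $C_r$ depends only on $r,l,m$.
\end{itemize}

\emph{Choice of constants.} Put $l=m-1$, and take $L_0>0$ with $\|D\phi_t\|\le e^{L_0t}$ on $\Lambda$ for $t\ge0$. Choose $r$ with $3lL_0/r<\gamma$. Then choose $T_1$ so large that $L=2e^{L_0T_1}$ satisfies $C_rL^{3l/r}\le e^{\gamma T_1}$.

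Write $\phi_{T_1}$ in the charts $w\mapsto\exp_x(\epsilon w)$ centered at $x\in\Lambda$ and at its image. Derivatives of order $j\ge2$ acquire a factor $\epsilon^{j-1}$. So, for small $\epsilon$, all derivatives of orders $1,\dots,r$ are at most $3L/4$ on $B_2$. We also take $\epsilon$ so small that $\dv f$ varies by at most $\gamma/2$ within distance $\epsilon$ of any point of $\Lambda$.

Next choose a multiple $T$ of $T_1$ and a set $\mathcal E$ satisfying \eqref{eq:span}. By continuity, for any sufficiently small neighborhood $U$ of $\Lambda$, the following hold for $z\in U$ and all large $s$. Only the lower bound on $s$ depends on $p$.
\begin{itemize}
\item[(i)] For some $e\in\mathcal E$, the point $\psi_{s,s+t}z$ is within $\epsilon/2$ of $\phi_te$ for $0\le t\le T$, and
\[
\det D\psi_{s,s+T}(z)\ge e^{-\gamma T}\det D\phi_T(e).
\]
\item[(ii)] The $T/T_1$ successive solution maps of duration $T_1$, written in the rescaled charts centered on the solution through $z$, have derivatives of orders $1,\dots,r$ bounded by $L$ on $B_2$.
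\end{itemize}

\emph{The determinant.} Each term in \eqref{eq:span} is bounded by the sum. So (i) gives \eqref{eq:det}.

\emph{The inverse derivative.} By (i), $\mathcal S_{i,n}$ is covered by sets $\mathcal S(\mathbf e)$ indexed by words $\mathbf e=(e_i,\dots,e_{n-1})$ in $\mathcal E$. The set $\mathcal S(\mathbf e)$ consists of the points for which $e_j$ satisfies (i) at step $j$, for each $j$. Solutions starting in the same $\mathcal S(\mathbf e)$ stay within $\epsilon$ of each other up to step $n$.

Center the rescaled charts on one of these solutions, at intervals $T_1$. All the others then remain in $B_1$. In the first chart, each slice of $B_1$ by a hyperplane parallel to a coordinate hyperplane is covered by a bounded number of affine $r$-cells. Apply Yomdin's lemma $(n-i)T/T_1$ times, using (ii). The part of the slice in $\mathcal S(\mathbf e)$ is then covered by at most $Ce^{\gamma(n-i)T}$ pieces whose final images are $r$-cells, each of bounded $l$-dimensional volume.

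For a matrix $A$, the norm $\|\wedge^{m-1}A\|$ is at most the sum of the Jacobians of $A$ on the $m$ coordinate hyperplanes. Integrating over the slices gives
\[
\int_{\mathcal S(\mathbf e)}\|\wedge^{m-1}Dg_{i,n}\|\,d\vol\le Ce^{\gamma(n-i)T},
\]
with $C$ independent of $i$, $n$ and $\mathbf e$. For $m=1$ this bound is trivial, and Yomdin's lemma is not needed.

Finally, $\|A^{-1}\|=\|\wedge^{m-1}A\|/|\det A|$. Summing over words and using (i), we bound the left side of \eqref{eq:inverse} by
\[
Ce^{\gamma(n-i)T}\Big(e^{\gamma T}\sum_{e\in\mathcal E}1/\det D\phi_T(e)\Big)^{n-i}.
\]
By \eqref{eq:span}, this is at most $Ce^{(P+3\gamma)(n-i)T}$.\hfill$\square$

\subsection{Convergence for analytic potentials}\label{app:analytic}

This is the {\L}ojasiewicz argument for asymptotically autonomous equations~\cite{chill}, applied to a height function with a cross term as in~\cite{source}. Put $k=2k_e$. By Lemma~\ref{lem:cascade}, each ambient trajectory is bounded and satisfies
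\[
\dot Q=Q\hat\Omega,\qquad\dot\Omega=-\nabla\mathcal U(Q)-k_d\Omega+O(e^{-kt}).
\]
Define
\begin{gather*}
W=\mathcal U+\tfrac12|\Omega|^2+\varepsilon\langle\nabla\mathcal U,\Omega\rangle+C_1e^{-2kt},\\
\varrho=|\nabla\mathcal U|+|\Omega|+e^{-kt}.
\end{gather*}
We have $|\frac{d}{dt}\nabla\mathcal U|\le C|\Omega|$. For small $\varepsilon$ and large $C_1$, Young's inequality therefore gives $\dot W\le-c\varrho^2$. So $W$ decreases strictly to a limit $W_\infty$. As $\varrho$ is square integrable and uniformly continuous, $\varrho\to0$. Hence $Q(t)$ approaches the compact set of critical points of $\mathcal U$ at level $W_\infty$.

Near that set, the {\L}ojasiewicz inequality gives $|\mathcal U-W_\infty|^{1-\theta}\le C|\nabla\mathcal U|$ for some $\theta\in(0,1/2]$. Since $|W-\mathcal U|\le C\varrho^2$, it follows that $(W-W_\infty)^{1-\theta}\le C\varrho$ for large $t$. Thus
\[
\varrho\le-C\,\tfrac{d}{dt}(W-W_\infty)^\theta.
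\]
So $|\Omega|$ is integrable and $Q(t)$ converges. Since also $\Omega\to0$ and $Y\to0$, the trajectory converges to a single equilibrium.\hfill$\square$

\end{document}
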